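\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Lloc}{\mathcal{L}^1_{\mathrm{loc}}}

\title[A short proof of the exergy criterion]{Reversible-irreversible
port-Hamiltonian systems: A short proof of the exergy criterion for global
existence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Esterhuizen, Maschke, Preuster, Schaller and Worthmann showed that a solution
of a reversible-irreversible port-Hamiltonian system is global if, along this
solution, the exergy tends to infinity whenever the state does and dominates a
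suitable power of its conjugate output. They treat integrable and bounded
controls by separate arguments. We obtain both cases by differentiating a
single logarithm. The proof covers every locally integrable control and every
power $p\geq1$, and quotes only local existence and uniqueness. We also deduce
that the associated optimal control problem, if feasible, has a solution when
the target is closed and the control set is compact and convex. Convexity cannot
be omitted.
\end{abstract}

\maketitle

\noindent\textbf{Mathematics subject classifications.} 34A12, 49J15, 93C10

\section{Introduction}

\noindent Port-Hamiltonian models describe a physical system through the energy
that it stores and exchanges with its surroundings \cite{SJ}. The
reversible-irreversible port-Hamiltonian systems (RI-PHSs) of \cite{RMS} keep
track of an entropy $S$ in addition to the energy $H$. Their vector fields can
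grow exponentially, so finite escape times have to be excluded by using the
structure of the equations.

Excluding escape by a scalar differential inequality is a classical method,
associated with Wintner \cite{Wintner} and Conti \cite{Conti}; see also
\cite{Burton}. For control systems, the papers \cite{AS} and \cite{Mir}
characterise forward completeness by Lyapunov functions that grow at most
exponentially along solutions. Their criteria concern bounded inputs and ask for
a proper function satisfying an inequality at every state. In the
port-Hamiltonian literature, \cite{Dog} studies well-posedness and optimal
control for quadratic Hamiltonians, and \cite{MPSWF} obtains optimal controls
for irreversible systems under the assumption of bounded state responses.

The closest work is \cite{EMPSW}. Its main result, \cite[Thm.~3.2]{EMPSW}, gives
global existence for RI-PHSs in terms of the exergy $E=H-T_0S$ and its conjugate
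output $y$.\footnote{Theorem numbers refer to the authors' version of the
published article.} The hypotheses are imposed only along the solution in
question. The exergy must tend to infinity if the state does, and
$\|y\|^p\leq CE$ must hold, with $p>1$ for controls in $\Lcal^1$ and with $p=1$
for controls in $\Lcal^\infty$. Each of the two cases has its own proof there,
and we know of no other proof of the theorem.

The contribution of this note is one short argument for both cases
(Theorem~\ref{thm:main}). For every $p\geq1$, the hypothesis implies
$\|y\|\leq1+CE$, so the exergy balance $\dot E\leq u^\top y$ becomes
\[
  \frac{\dee}{\dee t}\log(1+CE)\leq C\|u\|.
\]
The right-hand side no longer involves the state, and it suffices that it be
locally integrable. The tools are not ours: the argument is of Wintner--Conti
type, and replacing a Lyapunov function $V$ by $\log(1+V)$ is familiar from
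integral input-to-state stability, see, e.g., \cite{SontagISS}. What we add is
the observation that the whole theorem reduces to this line. As a supplement,
Theorem~\ref{thm:ocp} proves the optimal control result \cite[Thm.~4.2]{EMPSW}
for convex control sets. That statement does not list convexity among its
assumptions, but it fails without it (Remark~\ref{rem:convex}).

\textbf{Outline.} Section~\ref{sec:systems} recalls the system class and derives
the exergy balance. Section~\ref{sec:ivp} proves the main theorem and compares
the proof with the original one. Section~\ref{sec:ocp} treats optimal control,
and Section~\ref{sec:conclusion} concludes.

\textbf{Notation.} The norm $\|\cdot\|$ is Euclidean; another choice would only
change constants. The gradient of $v$ is written $v_x$. The symbols $\Lcal^1$,
$\Lcal^\infty$ and $\Lloc$ stand for the integrable, essentially bounded and
locally integrable functions $[0,\infty)\to\R^m$, so that
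$\Lcal^1\cup\Lcal^\infty\subset\Lloc$.

\section{Reversible-Irreversible Port-Hamiltonian Systems}\label{sec:systems}

\noindent We work with the same class of systems as \cite{EMPSW}.

\begin{definition}\label{def:system}
An \emph{RI-PHS} is a control system on $\R^n$ of the form
\begin{equation}\label{eq:system}
  \dot x=f(x,u):=\mathcal J(x)H_x(x)+G(x)u,
\end{equation}
where $G(x)=g(x,H_x(x))\in\R^{n\times m}$ and
\[
  \mathcal J(x)=J_0(x)+\sum_{k=1}^N\gamma_k(x,H_x(x))\,
  \bigl(S_x(x)^\top J_kH_x(x)\bigr)J_k .
\]
Here $H,S\in C^1(\R^n,\R)$, the maps $H_x$, $S_x$, $J_0$, $\gamma_k$ and $g$ are
locally Lipschitz, the scalars $\gamma_k$ are positive, the matrices
$J_0(x),J_1,\dots,J_N$ are skew-symmetric, and $J_0S_x\equiv0$.
\end{definition}

Fix a reference temperature $T_0>0$. The \emph{exergy} and its \emph{conjugate
output} are
\[
  E:=H-T_0S,\qquad y:=G^\top E_x .
\]
Skew-symmetry gives $H_x^\top\mathcal JH_x=0$ and
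$S_x^\top J_0=-(J_0S_x)^\top=0$. This yields the well-known \emph{exergy
balance}
\begin{equation}\label{eq:balance}
  E_x^\top f(x,u)
  =u^\top y-T_0\sum_{k=1}^N\gamma_k\,\bigl(S_x^\top J_kH_x\bigr)^2
  \leq u^\top y .
\end{equation}

\section{RI-PHSs: Existence of Global Solutions}\label{sec:ivp}

\noindent Let $u\in\Lloc$. A \emph{solution} is a locally absolutely continuous
function that satisfies \eqref{eq:system} almost everywhere. Since
$\mathcal JH_x$ and $G$ are locally Lipschitz, the local existence and
uniqueness theorem \cite[App.~C, Thm.~54]{Sontag} applies: from each initial
time $t_0\geq0$ and each initial state there starts a unique maximal solution,
defined on a nonempty interval $[t_0,\tau)$.

Throughout this section, $x:[0,\tau)\to\R^n$ is the maximal solution with
$x(0)=x_0$. The following fact is standard, see, e.g., \cite[Sec.~I.5]{Hale}. We
include its proof for completeness.

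\begin{proposition}\label{prop:escape}
If $\tau<\infty$, then $\|x(t)\|\to\infty$ as $t\uparrow\tau$.
\end{proposition}

\begin{proof}
Otherwise there is an $r$ such that $\|x(s)\|\leq r$ at times $s$ arbitrarily
close to $\tau$. Choose $M$ with $\|f(\xi,v)\|\leq M(1+\|v\|)$ for
$\|\xi\|\leq r+1$ and all $v$, and then such a time $s$ with
$M\int_s^\tau(1+\|u\|)\,\dee t<1$. After time $s$, the norm of $x$ cannot reach
$r+1$, because up to the first such moment $x$ would have moved by less
than~$1$. Hence $\dot x$ is integrable on $[s,\tau)$, and $x$ has a limit at
$\tau$. The local solution starting from this limit at time $\tau$ extends $x$,
contradicting maximality.
\end{proof}

\subsection{The exergy criterion}

The theorem below contains \cite[Thm.~3.2]{EMPSW}. Assumption (A1) is the same
as there. The alternatives (A2.1) and (A2.2) of that paper are the special cases
$u\in\Lcal^1$, $p>1$ and $u\in\Lcal^\infty$, $p=1$ of (A2).

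\begin{theorem}[Global existence]\label{thm:main}
Let $u\in\Lloc$, and let the maximal solution $x:[0,\tau)\to\R^n$ of
\eqref{eq:system} with $x(0)=x_0$ satisfy the following.
\begin{enumerate}
\item[(A1)] If $\|x(t)\|\to\infty$ as $t\uparrow\tau$, then $E(x(t))\to\infty$
as $t\uparrow\tau$.
\item[(A2)] There are $p\in[1,\infty)$ and $C>0$ such that
$\|y(x(t))\|^p\leq CE(x(t))$ for all $t\in[0,\tau)$.
\end{enumerate}
Then $\tau=\infty$.
\end{theorem}

\begin{proof}
Put $w(t):=1+CE(x(t))$. By (A2), along the solution,
\[
  w\geq1+\|y\|^p\geq\max\{1,\|y\|\}.
\]
As $E$ is $C^1$ and $w\geq1$, the function $\log w$ is locally absolutely
continuous, and \eqref{eq:balance} gives
\begin{equation}\label{eq:log}
  \frac{\dee}{\dee t}\log w\leq\frac{C\,u^\top y}{w}\leq C\|u\|
  \qquad\text{a.e.\ on }[0,\tau).
\end{equation}
If $\tau$ were finite, integrating \eqref{eq:log} would bound $w$ on $[0,\tau)$,
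whereas Proposition~\ref{prop:escape} and (A1) would force $w(t)\to\infty$.
\end{proof}

\begin{remark}
(i) Integrating \eqref{eq:log} gives the explicit estimate
\[
  1+CE(x(t))\leq\bigl(1+CE(x_0)\bigr)\exp\Bigl(C\int_0^t\|u(s)\|\,\dee s\Bigr).
\]
In particular, the exergy is bounded on $[0,\infty)$ if $u\in\Lcal^1$.

(ii) Only the gradient of $E$ enters \eqref{eq:balance}. So, as in
\cite[Rem.~3.3]{EMPSW}, any constant may be added to $E$ in (A2).

(iii) No exponent $p\in(0,1)$ is allowed. Take $n=m=1$, $\mathcal J=0$, $S=0$,
$H=\sqrt{1+x^2}$, $G=H^{1/p}$ and $u\equiv1$. Then (A1) holds and $|y|^p\leq E$,
but every solution of $\dot x=(1+x^2)^{1/(2p)}$ escapes in finite time.
\end{remark}

\subsection*{Discussion of the simplification}

The choice of $E$, the balance \eqref{eq:balance} and the hypotheses come from
\cite{EMPSW}. For $u\in\Lcal^1$, the proof given there applies H\"older's
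inequality and then Young's inequality with a free parameter, passes to
$\sup_tE(x(t))$, and tunes the parameter so that this supremum can be absorbed
into the left-hand side. For $u\in\Lcal^\infty$, it starts again and uses
Gr\"onwall's inequality. In each case the bound on the exergy is then converted
into a bound on the state, and a continuation theorem is invoked.

The case distinction arises from integrating the balance first, since $u$ must
then be separated from $y$ under the integral. Dividing by $w$ before
integrating removes $y$ altogether. The conjugate exponent, the parameter and
the absorption disappear, and so does the need to know that the absorbed
supremum is finite. Nor is a bound on the state derived from (A1). The original
proof applies (A1) along a sequence of times for that purpose, while we use it
only as stated, for a full limit.

\subsection{The dissipative case}

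The proof uses nothing about the system beyond \eqref{eq:balance} and its
control-affine form with locally Lipschitz coefficients. It therefore also gives
the counterpart of \cite[Cor.~3.4]{EMPSW}.

\begin{corollary}
Consider $\dot x=(J(x)-R(x))H_x(x)+G(x)u$, where $J$, $R$, $H_x$ and $G$ are
locally Lipschitz, $J(x)$ is skew-symmetric and $R(x)$ is positive semidefinite.
If $u\in\Lloc$ and the maximal solution satisfies (A1) and (A2) with $E=H$ and
$y=G^\top H_x$, then it is global.
\end{corollary}

\begin{proof}
Use $H_x^\top\dot x=u^\top y-H_x^\top RH_x\leq u^\top y$ in place of
\eqref{eq:balance}.
\end{proof}

\section{RI-PHSs: Existence of Optimal Solutions}\label{sec:ocp}

\noindent Fix $T>0$, $x_0\in\R^n$, $\mathbb U\subset\R^m$ and
$\mathbb X_T\subset\R^n$, and let $\mathcal U_T$ be the set of measurable maps
$[0,T]\to\mathbb U$. A pair $(u,x)$ is \emph{admissible} if $u\in\mathcal U_T$
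and $x$ solves \eqref{eq:system} on $[0,T]$ with $x(0)=x_0$ and
$x(T)\in\mathbb X_T$. The cost is
\[
  \mathcal I(u,x):=\int_0^T\bigl(a(x(t))^\top u(t)+b(x(t))\bigr)\,\dee t,
\]
with $a$ and $b$ continuous. The problem in \cite{EMPSW} corresponds to
$a=G^\top(\alpha_1H_x-\alpha_2T_0S_x)$ and
$b(x)=\alpha_3\|Kx-y^{\mathrm{ref}}\|^2$, with weights $\alpha_i\geq0$, an
output matrix $K$ and a reference value $y^{\mathrm{ref}}$.

In place of Filippov's theorem, which is used in \cite{EMPSW}, we apply the
direct method. Its main step is the classical continuity of control-affine
systems under weak convergence of the controls, cf.\ \cite[Ch.~2]{Sontag}.

\begin{theorem}\label{thm:ocp}
Suppose that every $u\in\mathcal U_T$ has an extension in $\Lloc$ whose maximal
solution satisfies (A1) and (A2), where $p$ and $C$ may depend on $u$. Let
$\mathbb U$ be compact and convex, let $\mathbb X_T$ be closed, and let an
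admissible pair exist. Then $\mathcal I$ attains its infimum over the admissible
pairs.
\end{theorem}

\begin{proof}
Take a minimising sequence $(u_j,x_j)$. The set $\mathcal U_T$ is bounded,
closed and convex in $\Lcal^2([0,T],\R^m)$, so we may assume that $u_j$
converges weakly to some $u\in\mathcal U_T$. By Theorem~\ref{thm:main}, the
solution $x$ belonging to $u$ exists on $[0,T]$. We have
\begin{align*}
  x_j(t)-x(t)&=\rho_j(t)+\int_0^t\bigl(f(x_j,u_j)-f(x,u_j)\bigr)\,\dee s,\\
  \rho_j(t)&:=\int_0^tG(x)(u_j-u)\,\dee s .
\end{align*}
The $\rho_j$ tend to zero pointwise and have a common Lipschitz constant, so
$\varepsilon_j:=\max_{[0,T]}\|\rho_j\|\to0$. Let $L$ be a Lipschitz constant of
all $f(\cdot,v)$, $v\in\mathbb U$, on the closed ball of radius
$1+\max_{[0,T]}\|x\|$ about the origin. As long as $\|x_j-x\|\leq1$,
Gr\"onwall's inequality gives $\|x_j-x\|\leq\varepsilon_je^{LT}$. For large $j$
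this bound is less than $1$, and hence it persists on all of $[0,T]$. Thus
$x_j\to x$ uniformly, and $x(T)\in\mathbb X_T$. Finally, $a(x_j)\to a(x)$ and
$b(x_j)\to b(x)$ uniformly while $u_j\to u$ weakly, so
$\mathcal I(u_j,x_j)\to\mathcal I(u,x)$.
\end{proof}

\begin{remark}\label{rem:convex}
In \cite[Thm.~4.2]{EMPSW}, the set $\mathbb U$ is only required to be compact.
The classical chattering example shows that this is not enough. The scalar
system $\dot x=u$ is an RI-PHS with $\mathcal J=0$, $G=1$, $S=0$ and
$H=1+x^2/2$. All its solutions satisfy (A1), and (A2) with $C=2$ for both $p=1$
and $p=2$. Take $\mathbb U=\{-1,1\}$, $x_0=0$, $\mathbb X_T=\R$ and
$\mathcal I=\int_0^Tx^2\,\dee t$. Switching the sign of $u$ at the multiples of
$T/j$ keeps $|x|\leq T/j$, so the infimum is $0$. It is not attained, since
$x\equiv0$ would require $u=0$ almost everywhere.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

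\noindent Under (A2), the quantity $\log(1+CE)$ grows by at most
$C\int\|u\|\,\dee t$, and under (A1) this rules out a finite escape time. Both
cases of the global existence theorem of \cite{EMPSW} follow at once, and the
exponent $p\geq1$ need not be matched to the control space.

\begin{thebibliography}{99}

\bibitem{AS} D.~Angeli and E.~D. Sontag.
Forward completeness, unboundedness observability, and their Lyapunov
characterizations. \emph{Systems Control Lett.}, 38:209--217, 1999.

\bibitem{Burton} T.~A. Burton.
A continuation result for differential equations.
\emph{Proc. Amer. Math. Soc.}, 67:272--276, 1977.

\bibitem{Conti} R.~Conti.
Limitazioni ``in ampiezza'' delle soluzioni di un sistema di equazioni
differenziali e applicazioni.
\emph{Boll. Un. Mat. Ital. (3)}, 11:344--349, 1956.

\bibitem{Dog} O.~T. Doganay, K.~Klamroth, B.~Lang, M.~Stiglmayr, and C.~Totzeck.
A new perspective on dynamic network flow problems via port-Hamiltonian systems.
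arXiv:2303.15082, 2023.

\bibitem{EMPSW} W.~Esterhuizen, B.~Maschke, T.~Preuster, M.~Schaller, and
K.~Worthmann.
Nonlinear controlled port-Hamiltonian systems: Existence of (optimal) solutions.
\emph{SIAM J. Control Optim.}, 64(4):2569--2592, 2026. arXiv:2410.18888.

\bibitem{Hale} J.~K. Hale.
\emph{Ordinary Differential Equations}. Krieger, 2nd edition, 1980.

\bibitem{MPSWF} B.~Maschke, F.~Philipp, M.~Schaller, K.~Worthmann, and
T.~Faulwasser.
Optimal control of thermodynamic port-Hamiltonian systems.
arXiv:2202.09086, 2022.

\bibitem{Mir} A.~Mironchenko.
Lyapunov criteria for robust forward completeness of distributed parameter
systems. arXiv:2208.01419, 2022.

\bibitem{RMS} H.~Ramirez, B.~Maschke, and D.~Sbarbaro.
Modelling and control of multi-energy systems: An irreversible port-Hamiltonian
approach. \emph{Eur. J. Control}, 19:513--520, 2013.

\bibitem{SontagISS} E.~D. Sontag.
Comments on integral variants of ISS.
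\emph{Systems Control Lett.}, 34:93--100, 1998.

\bibitem{Sontag} E.~D. Sontag.
\emph{Mathematical Control Theory: Deterministic Finite Dimensional Systems}.
Springer, 2nd edition, 1998.

\bibitem{SJ} A.~van der Schaft and D.~Jeltsema.
Port-Hamiltonian systems theory: An introductory overview.
\emph{Found. Trends Syst. Control}, 1(2--3):173--378, 2014.

\bibitem{Wintner} A.~Wintner.
The non-local existence problem of ordinary differential equations.
\emph{Amer. J. Math.}, 67:277--284, 1945.

\end{thebibliography}

\end{document}
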